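# Relaxed Hybrid Steepest-Descent Methods for General Systems of Variational Inequalities and Zeros of $m$-Accretive Operators, with the Exact Parameter Range in $L^p[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a general system of $N$ variational inequalities (GSVI) whose solutions must also be zeros of an $m$-accretive operator. The space is uniformly convex and $q$-uniformly smooth, the mappings are inverse strongly accretive of order $q$, and a common solution is assumed to exist. Earlier hybrid steepest-descent theorems bound each normalized parameter $\theta_i$ of the system by $1$. We prove strong convergence of implicit and explicit algorithms under a weaker joint condition, which for two inequalities is $\theta_1+\theta_2\le2$. If the inequality is strict, it suffices to insert a relaxation inside the last retraction. An inner loop of growing length covers the case of equality. For mappings of order $2$ in $L^p[0,1]$, $p\ge2$, the condition is exact: when it fails, no method based on evaluations of the mappings converges on all solvable problems, even weakly. For mappings of order $2$ and $1<p<2$, this impossibility holds for all positive parameters.

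## 1. Introduction

Throughout, $X$ is a real smooth Banach space with normalized duality mapping $J$. For $1<q\le2$ put $q'=q/(q-1)$ and $j_q(x)=\|x\|^{q-2}J(x)$, with $j_q(0)=0$. By Xu [1], $X$ is $q$-uniformly smooth exactly when, for some $c_q>0$,
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+c_q\|y\|^q,\qquad x,y\in X.\tag{1}$$
The constant $c_2$ is often written $2\kappa^2$. In $L^p$, $p\ge2$, one may take $c_2=p-1$.

Let $C\subset X$ be nonempty, closed and convex, and let $\Pi_C:X\to C$ be a nonexpansive retraction that is *sunny*, that is, $\Pi_C(\Pi_Cx+t(x-\Pi_Cx))=\Pi_Cx$ for $t\ge0$. We call $B:C\to X$ *$\alpha$-inverse strongly accretive of order $q$*, where $\alpha>0$, if
$$\langle Bx-By,j_q(x-y)\rangle\ge\alpha\|Bx-By\|^q,\qquad x,y\in C.\tag{2}$$
Order $2$ gives the usual notion. An operator $A$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, each resolvent $J_r=(I+rA)^{-1}$, $r>0$, is defined on all of $X$.

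Let $N\ge2$, let $\mu_i>0$, and let $B_i$ satisfy (2) with constant $\alpha_i$. The GSVI asks for $x_1,\dots,x_N\in C$ such that, with $x_{N+1}=x_1$,
$$\langle\mu_iB_ix_{i+1}+x_i-x_{i+1},J(x-x_i)\rangle\ge0,\qquad x\in C,\ 1\le i\le N.\tag{3}$$
Set
$$S=(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)\cdots\Pi_C(I-\mu_NB_N),\qquad G=\Pi_CS.\tag{4}$$
By Lemma 1 below, the first components of solutions of (3) form the set $\Omega=\operatorname{Fix}(G)$. Given an $m$-accretive $A$ and a contraction $f$, we seek $x^*\in\Delta:=A^{-1}(0)\cap\Omega$ solving the variational inequality problem (VIP)
$$\langle(I-f)x^*,J(x^*-z)\rangle\le0,\qquad z\in\Delta.\tag{5}$$
The normalized parameters of the system are
$$\theta_i=\mu_i\Big(\frac{c_q}{q\alpha_i}\Big)^{1/(q-1)}.\tag{6}$$
Thus $\theta_i=\mu_i\kappa^2/\alpha_i$ for $q=2$.

For $N=2$, system (3) was treated by Ceng, Wang and Yao [2] in Hilbert spaces, by Cai and Bu [3] in $2$-uniformly smooth spaces, and by Song and Ceng [4] in $q$-uniformly smooth spaces. Ceng and Wen [5, Theorem 18] added the operator $A$ and proved the following.

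**Theorem CW.** *Let $N=q=2$, let $X$ be uniformly convex and $2$-uniformly smooth, and suppose that $C=\overline{D(A)}$, $\Delta\ne\emptyset$, $\theta_1<1$ and $\theta_2<1$. Let $f:X\to C$ be a contraction. Let $F:X\to X$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$ (so that $F$ is Lipschitz). Define*
$$y_n=a_nx_n+(1-a_n)GJ_{r_n}x_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(I-\gamma_nF)GJ_{r_n}y_n.\tag{7}$$
*Assume that $\beta_n\in(0,1]$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\gamma_n/\beta_n\to0$ and $\inf r_n>0$. Assume also that $\{a_n\}$ stays in a compact subset of $(0,1)$, that $\{a_n\},\{\beta_n\},\{r_n\}$ have bounded variation, and that $\{\gamma_n\}$ is a product of two $[0,1]$-valued sequences of bounded variation. Then $x_n$ converges strongly to the solution of (5).*

Variation conditions of this kind can now be avoided by the method of Aoyama and Toyoda [6]. The bounds on the $\theta_i$, which make each $I-\mu_iB_i$ nonexpansive, remain in all results for (3) under hypothesis (2) that we know. They restrict the problem itself. The $\mu_i$ are data of (3), and decreasing them generally changes $\Omega$.

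The closest work allowing $\theta_i>1$ concerns compositions of conically averaged operators in Hilbert space, by Bartz, Dao and Phan [7] and Giselsson and Moursi [8]. For $N=2$ their rules, applied to $G$, lead to the region $\theta_1,\theta_2<2$, $(2-\theta_1)(2-\theta_2)>1$. Applied to $S$, they would give another route to the Hilbert case of Proposition 8(a) below. These rules rely on the inner product, and they do not determine when (3) is solvable by an algorithm.

We call a list $(w_i)$ of at least two real numbers **admissible** (for the exponent $q$) if either all $w_i\ge0$, or there is $k$ such that
$$w_k<0,\qquad w_i>0\ \ (i\ne k),\qquad\sum_{i\ne k}w_i^{1-q}\le|w_k|^{1-q}.\tag{8}$$
For $N=2$, the list $(1-\theta_i)$ is admissible exactly when $\theta_1+\theta_2\le2$.

In a uniformly convex and $q$-uniformly smooth space with $\Delta\neq\emptyset$, we show that a relaxed form of (7) converges strongly whenever $(1-\theta_i)$ is admissible (Theorem 11). This result contains Theorem CW. We then show that, for mappings of order $2$ in $L^p[0,1]$, no algorithm based on evaluations handles a larger range (Corollary 15). In that setting, two inequalities can always be solved if and only if
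$$p\ge2\qquad\text{and}\qquad\frac{\mu_1}{\alpha_1}+\frac{\mu_2}{\alpha_2}\le\frac4{p-1}.$$

## 2. Preliminaries

The first three lemmas are known.

**Lemma 1** (see [9] and [5, Lemma 6]). *Let $\Pi$ be a sunny nonexpansive retraction of $X$ onto $K$. For $z\in X$ and $x\in K$, one has $x=\Pi z$ if and only if $\langle z-x,J(y-x)\rangle\le0$ for all $y\in K$. Consequently, $v=\Pi z-\Pi z'$ satisfies $\langle v-(z-z'),j_qv\rangle\le0$.*

**Lemma 2.** (i) *If $A$ is $m$-accretive, then $J_r$ is nonexpansive, $\operatorname{Fix}(J_r)=A^{-1}(0)$, and $\|x-J_sx\|\le2\|x-J_rx\|$ for $0<s\le r$* (see [5, Lemma 9]).

(ii) *If $X$ is uniformly convex, $\{u_n\},\{v_n\}$ are bounded and $j_qu_n-j_qv_n\to0$, then $u_n-v_n\to0$.*

Part (ii) holds because $j_q^{-1}$ is a duality mapping of the uniformly smooth space $X^*$, and so is uniformly continuous on bounded sets.

**Lemma 3** (see [10] and [6, Lemmas 2.2 and 2.3]). *Let $X$ be uniformly smooth and let $W:X\to X$ be nonexpansive with a fixed point. There is a sunny nonexpansive retraction $\Pi$ of $X$ onto $\operatorname{Fix}(W)$. If $\{x_n\}$ is bounded and $x_n-Wx_n\to0$, then $\limsup_n\langle u-\Pi u,J(x_n-\Pi u)\rangle\le0$ for every $u\in X$.*

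The next lemma is the standard dual form of smoothness, in the manner of Baillon and Haddad [11]. We use the elementary formula
$$\max_{s\ge0}\Big(st-\frac cqs^q\Big)=\frac{c^{1-q'}}{q'}t^{q'},\qquad c>0,\ t\ge0.\tag{9}$$

**Lemma 4.** *If (1) holds and $d=c_q^{1-q'}/q'$, then*
$$\langle v-u,j_qv\rangle\ge\tfrac1q(\|v\|^q-\|u\|^q)+d\|j_qu-j_qv\|^{q'},\qquad u,v\in X.$$

*Proof.* For $h\in X$, convexity and (1) give
$$\tfrac1q\|v\|^q+\langle u-h-v,j_qv\rangle\le\tfrac1q\|u-h\|^q\le\tfrac1q\|u\|^q-\langle h,j_qu\rangle+\tfrac{c_q}q\|h\|^q.$$
Rearrange, take the supremum over $h$, and use (9). ∎

**Lemma 5.** *If $(w_i)$ is admissible, then $\sum w_i\|\psi_i\|^{q'}\ge0$ for all vectors $\psi_i$ of a normed space with $\sum\psi_i=0$. If it is not admissible, there are real $t_i$ with $\sum t_i=0$ and $\sum w_i|t_i|^{q'}<0$.*

*Proof.* For the first assertion we may assume (8). Hölder's inequality gives
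$$\|\psi_k\|\le\sum_{i\ne k}\|\psi_i\|\le\Big(\sum_{i\ne k}w_i^{1-q}\Big)^{1/q}\Big(\sum_{i\ne k}w_i\|\psi_i\|^{q'}\Big)^{1/q'},$$
and the first factor is at most $|w_k|^{-1/q'}$.

For the second assertion choose $k$ with $w_k<0$. If $w_i\le0$ for some $i\ne k$, take $t_k=1$, $t_i=-1$ and the other entries zero. Otherwise take $t_i=w_i^{1-q}$ for $i\ne k$ and $t_k=-\Sigma$, where $\Sigma=\sum_{i\ne k}t_i>|w_k|^{1-q}$. The sum is then $\Sigma-|w_k|\Sigma^{q'}<0$. ∎

**Lemma 6.** (i) (Karlovitz [12]) *Every nonempty closed convex subset of a two-dimensional normed space is a nonexpansive retract of the space.*

(ii) (Lin and Sternfeld [13]) *Every noncompact closed convex subset of a normed space has a Lipschitz self-mapping without fixed points.*

## 3. Main Results

Up to Theorem 11 we make the following **standing assumptions**.

- $X$ is uniformly convex and satisfies (1).
- $\Pi_C$ is a sunny nonexpansive retraction onto the closed convex set $C$, and $B_i:C\to X$ satisfies (2) with constant $\alpha_i$.
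- $A$ is $m$-accretive, $D(A)\subset C$, and $\Delta\ne\emptyset$.
- $f:X\to X$ is a contraction with coefficient $\rho\in(0,1)$, and $F:X\to X$ is Lipschitz with constant $L_F$.

By (2), $B_i$ is Lipschitz with constant $\alpha_i^{-1/(q-1)}$. Hence $M=I-S$ is Lipschitz with constant
$$\ell=1+\prod_{i=1}^N\big(1+\mu_i\alpha_i^{-1/(q-1)}\big).$$
For $\omega>0$ and $x\in C$ define
$$G_{\omega,0}x=x,\qquad G_{\omega,m+1}x=\Pi_C(x-\omega MG_{\omega,m}x).\tag{10}$$
In particular $G_{\omega,1}=\Pi_C((1-\omega)I+\omega S)$ and $G_{1,1}=G$.

If $\omega\ell<1$, then $G_{\omega,m}x$ converges to the unique fixed point $G_{\omega,\infty}x$ of the contraction $z\mapsto\Pi_C(x-\omega Mz)$ on $C$. Here $G_{\omega,2}$ is Korpelevich's extragradient step [14]. Approximating an implicit step in this way follows Nemirovski [15].

We consider two cases.

**(a)** Put $V=G_{\omega,1}$ and assume one of the following:

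- $\max\theta_i<1$ and $0<\omega\le1$;
- $\max\theta_i=1$ and $0<\omega<1$;
- $\theta_k>1$, $\theta_i<1$ for $i\ne k$, $0<\omega<1$, and
$$\Big(\frac\omega{1-\omega}\Big)^{q-1}+\sum_{i\ne k}(1-\theta_i)^{1-q}<(\theta_k-1)^{1-q}.\tag{11}$$

**(b)** Put $V=G_{\omega,\infty}$ and assume that $(1-\theta_i)$ is admissible and $0<\omega<1/\ell$.

Case (b) covers every admissible list. Case (a) is available, with small $\omega$, for every admissible list except those giving equality in the last condition of (8).

The following estimate lets a gain in one inequality of (3) offset a loss in another. Both are measured in $X^*$.

**Proposition 7.** *Let $x,y\in C$, $u=x-y$ and $v\in X$. There are $\psi_1,\dots,\psi_N\in X^*$ with $\sum\psi_i=j_qu-j_qv$ such that*
$$\langle v-(Sx-Sy),j_qv\rangle\ge\tfrac1q(\|v\|^q-\|u\|^q)+d\sum_{i=1}^N(1-\theta_i)\|\psi_i\|^{q'}.\tag{12}$$

*Proof.* Put $x_{N+1}=x$ and $x_i=\Pi_C(x_{i+1}-\mu_iB_ix_{i+1})$ for $i=N,\dots,2$. Define $y_i$ in the same way from $y$. Let $u_1=v$, let $u_i=x_i-y_i$ for $i\ge2$, and set
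$$b_i=B_ix_{i+1}-B_iy_{i+1},\qquad\psi_i=j_qu_{i+1}-j_qu_i,\qquad1\le i\le N.$$
By (2), (9) and (6),
$$\mu_i\langle b_i,j_qu_i\rangle\ge\mu_i\big(\alpha_i\|b_i\|^q-\|b_i\|\|\psi_i\|\big)\ge-\mu_i\frac{(q\alpha_i)^{1-q'}}{q'}\|\psi_i\|^{q'}=-d\theta_i\|\psi_i\|^{q'}.$$
Together with Lemma 4 this gives
$$E_i:=\langle u_i-u_{i+1}+\mu_ib_i,j_qu_i\rangle\ge\tfrac1q(\|u_i\|^q-\|u_{i+1}\|^q)+d(1-\theta_i)\|\psi_i\|^{q'}.$$
Lemma 1 shows that $E_i\le0$ for $i\ge2$, while $E_1$ is the left side of (12). Thus $E_1\ge\sum_iE_i$, and (12) follows. ∎

**Proposition 8.** *In either case (a) or case (b), $\operatorname{Fix}(V)=\Omega$ and there is $c>0$ such that*
$$\|Vx-Vy\|^q\le\|x-y\|^q-c\|j_q(x-y)-j_q(Vx-Vy)\|^{q'},\qquad x,y\in C.\tag{13}$$
*Every $J_r$ satisfies the same inequality on $X$ with $c=qd$. In case (b),*
$$\|G_{\omega,m}x-Vx\|\le2(\omega\ell)^m\|x-z\|,\qquad x\in C,\ z\in\Omega.\tag{14}$$

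*Proof.* In both cases $x=Vx$ means $x=\Pi_C(x-\omega Mx)$. By Lemma 1 this is equivalent to $\langle Mx,J(y-x)\rangle\ge0$ for all $y\in C$. The latter condition does not involve $\omega$, so $\operatorname{Fix}(V)=\operatorname{Fix}(G)$.

Write $u=x-y$, $v=Vx-Vy$ and $\psi_0=j_qv-j_qu$.

*Case (a).* Put $\sigma=(1-\omega)/\omega$. Each of the three alternatives makes the list $(\sigma-\varepsilon,1-\theta_1,\dots,1-\theta_N)$ admissible for small $\varepsilon>0$. For $\omega=1$ its negative entry is $-\varepsilon$, and (8) holds because $\varepsilon^{1-q}\to\infty$. Lemma 1, Lemma 4 and (12) give
$$\begin{aligned}0&\ge\sigma\langle v-u,j_qv\rangle+\langle v-(Sx-Sy),j_qv\rangle\\&\ge\frac{1+\sigma}q(\|v\|^q-\|u\|^q)+d\Big[\sigma\|\psi_0\|^{q'}+\sum_{i=1}^N(1-\theta_i)\|\psi_i\|^{q'}\Big].\end{aligned}$$
Since $\sum_{i=0}^N\psi_i=0$, Lemma 5 bounds the bracket below by $\varepsilon\|\psi_0\|^{q'}$. This proves (13).

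*Case (b).* Proposition 7 with the test vector $x-y$, together with Lemma 5, shows that $M$ is accretive on $C$. Since $Vx=\Pi_C(x-\omega MVx)$, Lemma 1 gives
$$\langle v-u,j_qv\rangle\le-\omega\langle MVx-MVy,j_qv\rangle\le0.$$
Now Lemma 4 yields (13). Moreover $\|G_{\omega,m}x-Vx\|\le(\omega\ell)^m\|x-Vx\|$ and $\|x-Vx\|\le2\|x-z\|$, which proves (14).

Finally, for $v=J_rx-J_ry$, accretivity gives $\langle v-u,j_qv\rangle\le0$, and Lemma 4 applies again. ∎

Fix $r_*>0$ and put $W=VJ_{r_*}$.

**Lemma 9.** *Assume (a) or (b). Let $z\in\Delta$, let $\{v_n\}\subset X$ be bounded, and put $w_n=VJ_{r_n}v_n$ with $r_n\ge r_*$. If $\|v_n-z\|-\|w_n-z\|\to0$, then $w_n-Ww_n\to0$. Moreover, $\operatorname{Fix}(W)=\Delta$.*

*Proof.* We have $\|w_n-z\|\le\|J_{r_n}v_n-z\|\le\|v_n-z\|$. Proposition 8 and Lemma 2(ii) therefore give $v_n-J_{r_n}v_n\to0$ and $J_{r_n}v_n-w_n\to0$. By Lemma 2(i), also $v_n-J_{r_*}v_n\to0$. Hence
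$$\|w_n-Ww_n\|\le\|J_{r_n}v_n-J_{r_*}v_n\|+\|v_n-w_n\|\to0.$$
If $v=Wv$, this argument with $v_n=v$ and $r_n=r_*$ shows that $v=J_{r_*}v$, and then $v=Vv$. The inclusion $\Delta\subset\operatorname{Fix}(W)$ is clear. ∎

By Lemma 3 there is a sunny nonexpansive retraction $\Pi_\Delta$ onto $\Delta$. By Lemma 1, the VIP (5) is the fixed point equation of the contraction $\Pi_\Delta f$. It thus has a unique solution $x^*$. Lemma 3 also gives
$$\limsup_n\langle f(x^*)-x^*,J(z_n-x^*)\rangle\le0\quad\text{if }\{z_n\}\text{ is bounded and }z_n-Wz_n\to0.\tag{15}$$

We treat the implicit scheme first.

**Theorem 10.** *Under the standing assumptions, suppose (a) or (b). Let $r_t\ge r_*$ and $\gamma_t\ge0$, with $\gamma_t/t\to0$ as $t\downarrow0$. For small $t>0$ the equation*
$$x_t=tf(x_t)+(1-t)(I-\gamma_tF)VJ_{r_t}x_t\tag{16}$$
*has a unique solution, and $x_t\to x^*$ strongly as $t\downarrow0$.*

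*Proof.* For small $t$, the right side of (16) has Lipschitz constant at most $t\rho+(1-t)(1+\gamma_tL_F)\le1-(1-\rho)t/2$. So $x_t$ exists, is unique, and satisfies
$$\|x_t-x^*\|\le\frac2{1-\rho}\Big(\|f(x^*)-x^*\|+\frac{\gamma_t}t\|Fx^*\|\Big).$$
Put $w_t=VJ_{r_t}x_t$. Boundedness and (16) imply $x_t-w_t\to0$. Lemma 9, applied along arbitrary sequences $t_n\downarrow0$, gives $x_t-Wx_t\to0$. Subtracting $x^*$ in (16) and pairing with $J(x_t-x^*)$, we get
$$(1-\rho)\|x_t-x^*\|^2\le\langle f(x^*)-x^*,J(x_t-x^*)\rangle+\frac{\gamma_t}t\|Fw_t\|\|x_t-x^*\|.$$
The conclusion follows from (15). ∎

**Theorem 11.** *Under the standing assumptions, suppose (a) or (b). Let $a_n\in[0,1]$, $\beta_n\in(0,1]$, $\gamma_n\ge0$ and $r_n\ge r_*>0$, with*
$$\beta_n\to0,\qquad\sum\beta_n=\infty,\qquad\gamma_n/\beta_n\to0.$$
*In case (a) take $m_n=1$. In case (b) take positive integers $m_n$ with $(\omega\ell)^{m_n}/\beta_n\to0$. Put $T_n=G_{\omega,m_n}J_{r_n}$. For every $x_0\in X$, the sequence*
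$$y_n=a_nx_n+(1-a_n)T_nx_n,\qquad x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(I-\gamma_nF)T_ny_n\tag{17}$$
*converges strongly to the unique solution $x^*\in\Delta$ of (5).*

*Proof.* Set
$$s_n=\|x_n-x^*\|,\qquad v_n=a_nx_n+(1-a_n)VJ_{r_n}x_n,\qquad w_n=VJ_{r_n}v_n.$$
Then $\|w_n-x^*\|\le\|v_n-x^*\|\le s_n$.

Let $\eta_n=0$ in case (a) and $\eta_n=2(\omega\ell)^{m_n}\le2$ in case (b). By (14), $\|T_nx-VJ_{r_n}x\|\le\eta_n\|x-x^*\|$ for all $x\in X$. It follows that
$$\|y_n-v_n\|\le\eta_ns_n,\qquad\|T_ny_n-w_n\|\le4\eta_ns_n,\qquad\|FT_ny_n\|\le\|Fx^*\|+9L_Fs_n.$$
Since $\eta_n+\gamma_n=o(\beta_n)$, we can write
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)w_n+\beta_ne_n,\qquad\|e_n\|\le\varepsilon_n(1+s_n),\quad\varepsilon_n\to0.\tag{18}$$
Put $b_n=(1-\rho)\beta_n$. For large $n$,
$$s_{n+1}\le(1-b_n/2)s_n+\beta_n(\|f(x^*)-x^*\|+1).$$
Thus $\{x_n\}$ is bounded, $e_n\to0$ and $x_{n+1}-w_n\to0$. Applying $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ to (18), we obtain
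$$s_{n+1}^2\le(1-b_n)s_n^2+b_n\sigma_n,\qquad\sigma_n=\frac2{1-\rho}\langle f(x^*)-x^*+e_n,J(x_{n+1}-x^*)\rangle.\tag{19}$$

We finish with a subsequence argument of the type used in [6, 16]. Fix $\varepsilon>0$, and suppose that
$$s_{n+1}^2>(1-b_n)s_n^2+b_n\varepsilon$$
for infinitely many $n$. Along these indices $\sigma_n>\varepsilon$ by (19), and $\limsup(s_n-s_{n+1})\le0$. Because $x_{n+1}-w_n\to0$, it follows that $\|v_n-x^*\|-\|w_n-x^*\|\to0$ along them. Lemma 9 then gives $x_{n+1}-Wx_{n+1}\to0$, and (15) gives $\limsup\sigma_n\le0$ along the same indices. This is a contradiction.

Hence $s_{n+1}^2-\varepsilon\le(1-b_n)(s_n^2-\varepsilon)$ for all large $n$. As $\sum b_n=\infty$, we conclude that $\limsup s_n^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. ∎

**Remark 12.** In case (a), scheme (17) uses the same evaluations and retractions per step as (7). In case (b), one can take $m_n$ of order $\log(1/\beta_n)$.

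The unrelaxed scheme (7) can diverge in the new range. Take $X=C=\mathbb R$, $A=B_1=0$, $f=0$, $B_2=I$, $\alpha_1=\alpha_2=1$, $\mu_1=1/2$ and $\mu_2=3$. Then $\theta_1+\theta_2=7/4$ and $G=-2I$. With $a_n=9/10$ and $\gamma_n=0$, scheme (7) reads $x_{n+1}=-\frac75(1-\beta_n)x_n$.

We turn to necessity. From now on $X=L^p[0,1]$, $1<p<\infty$, and inverse strong accretivity is of order $2$. Call the positive parameters $\alpha_i,\mu_i$ **supercritical** if either

- $1<p<2$, or
- $p\ge2$ and $\big(1-\frac{(p-1)\mu_i}{2\alpha_i}\big)_{i=1}^N$ is not admissible for the exponent $2$.

Let $\mathcal K=\{a\in L^p[0,1]:|a|\le1\text{ a.e.}\}$, and let $\mathcal H$ be the set of $1$-Lipschitz functions $h:\mathcal K\to[0,1]$.

**Theorem 13.** *Suppose that the parameters are supercritical. Then there are a bounded closed convex sunny nonexpansive retract $C$ of $X$, an $m$-accretive $A$ with $D(A)=A^{-1}(0)=C$, an affine isometry $\iota:\mathcal K\to C$, a Lipschitz mapping $\chi:C\to\mathcal K$, and mappings $B_2,\dots,B_N$ and $B_1^h$ $(h\in\mathcal H)$ from $C$ to $X$, such that:*

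(i) *$B_i$ is $\alpha_i$-inverse strongly accretive, and each $B_1^h$ is $\alpha_1$-inverse strongly accretive;*

(ii) *$B_1^hv$ depends on $h$ only through the number $h(\chi(v))$;*

(iii) *the problem with $B_1=B_1^h$ has $\Delta=\Omega=\iota(h^{-1}(0))$.*

*In particular, every closed subset of $\mathcal K$ is isometric to the solution set of such a problem.*

*Proof.* **Step 1: a plane.** Let $Y$ be the $L^p$ space of a two-point probability space with masses $\lambda$ and $1-\lambda$, and denote expectation by $\mathbb E$. Let $\xi\in Y$ have mean zero and norm one, and put
$$\Lambda=(p-1)\mathbb E\xi^2=\frac{(p-1)\lambda(1-\lambda)}{[\lambda(1-\lambda)^p+(1-\lambda)\lambda^p]^{2/p}}.$$
For $\lambda=1/2$ we have $\Lambda=p-1$. For $p<2$ we have $\Lambda\to\infty$ as $\lambda\to0$. We can therefore fix $\lambda$ so that the list $w_i=1-\Lambda\mu_i/(2\alpha_i)$ is not admissible for the exponent $2$.

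By Lemma 5 there are $\tau_1,\dots,\tau_{N+1}$ with $\tau_{N+1}=\tau_1=0$ such that $t_i=\tau_i-\tau_{i+1}$ satisfies $\sum w_it_i^2<0$. After a small perturbation, $\tau_1,\dots,\tau_N$ are distinct. Put
$$\eta=-\frac{\Lambda\sum w_it_i^2}{4\sum\mu_i}>0,\qquad s_i=-\frac{\Lambda t_i}{2\alpha_i}.$$

Identify $X$ isometrically with $L^p([0,1];Y)$, and let mappings on $Y$ act pointwise. Define
$$P(a+z\xi)=a,\qquad Q=I-P,\qquad R(a+z\xi)=-\Lambda z+a\xi.$$
Then $\|P\|=1$. With $\varphi(s)=|s|^{p-2}s$, Taylor's formula gives, as $z\to0$,
$$\mathbb E\varphi(1+z\xi)=1+O(z^2),\qquad\mathbb E[\xi\varphi(1+z\xi)]=\Lambda z+O(z^2).\tag{20}$$

For $v=a+z\xi\in Y$ with $z\ne0$,
$$\mathbb E[(Qv)\varphi(v)]=\mathbb E[z\xi(\varphi(v)-\varphi(a))]>0.$$
At $v=1+z\xi$ this quantity is $\Lambda z^2+O(z^3)$, whereas $\mathbb E[(Rv)\varphi(v)]=O(z^2)$. Both expressions are continuous, even and $p$-homogeneous. By compactness of the unit circle, the modulus of the second is at most a constant $K$ times the first. Integration over $[0,1]$ yields
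$$|\langle Rv,Jv\rangle|\le K\langle Qv,Jv\rangle,\qquad v\in X.\tag{21}$$

**Step 2: linear operators.** For $0<\varepsilon\le1$ put
$$L_i=\varepsilon s_iR+\varepsilon(K|s_i|+1)Q+\varepsilon^2(\alpha_is_i^2+2\eta)I.$$
We claim that, for all small $\varepsilon$,
$$\langle L_iv+e,Jv\rangle\ge\alpha_i\|L_iv+e\|^2\quad\text{whenever }v,e\in X,\ \|e\|\le\eta\varepsilon^2\|v\|.\tag{22}$$
We may assume that $\|v\|=1$. By (21), the left side is at least
$$\varepsilon\langle Qv,Jv\rangle+\varepsilon^2(\alpha_is_i^2+\eta).$$
Since $\|Rv\|\le1+\Lambda\|Qv\|$, there is $K'$, independent of $\varepsilon$, with
$$\|L_iv+e\|\le\varepsilon(|s_i|+K'\|Qv\|+K'\varepsilon).$$

Choose $\delta_0>0$ with $\alpha_i(|s_i|+2K'\delta_0)^2\le\alpha_is_i^2+\eta$ for all $i$. Then (22) holds if $\|Qv\|\le\delta_0$ and $\varepsilon\le\delta_0$.

If $\|Qv\|>\delta_0$, use $\|v+Pv\|\ge2-\langle Qv,Jv\rangle$. By uniform convexity, $\langle Qv,Jv\rangle$ is bounded below by a positive constant depending only on $p$ and $\delta_0$. The left side of (22) is then at least a constant times $\varepsilon$, and the right side is $O(\varepsilon^2)$. This proves the claim.

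**Step 3: closing the cycle.** Read indices cyclically and set
$$u_i=1+\varepsilon\tau_i\xi,\qquad\pi_i(v)=\frac{\langle v,Ju_i\rangle}{\|u_i\|^2}\ \ (v\in Y),\qquad g_i=\pi_i\big((I-\mu_iL_i)u_{i+1}\big).$$
By (20), $\pi_i(1)=1+O(\varepsilon^2)$ and $\pi_i(\xi)=\Lambda\varepsilon\tau_i+O(\varepsilon^2)$. Since $u_{i+1}=u_i-\varepsilon t_i\xi$,
$$\pi_i(u_{i+1})=1-\Lambda\varepsilon^2t_i\tau_i+O(\varepsilon^3).$$
Also $\pi_i(Ru_{i+1})=\Lambda\varepsilon t_i+O(\varepsilon^2)$ and $\pi_i(Qu_{i+1})=O(\varepsilon^2)$. Substituting the value of $s_i$, we find
$$g_i=1+\varepsilon^2\Big(-\Lambda t_i\tau_i+\frac\Lambda2(1-w_i)t_i^2-2\eta\mu_i\Big)+O(\varepsilon^3).$$
We have $\sum t_i\tau_i=\frac12\sum t_i^2$. By the choice of $\eta$, the coefficients of $\varepsilon^2$ therefore sum to zero, and $\prod g_i=1+O(\varepsilon^3)$.

Replacing $L_1$ by $L_1+\nu I$ changes $g_1$ by $-\mu_1\nu$. A choice $\nu=O(\varepsilon^3)$ thus makes $\prod g_i=1$ exactly. Make this replacement, and fix $\varepsilon$ so small that all $g_i>0$ and $|\nu|\le\eta\varepsilon^2/2$. Inequality (22) remains true for $\|e\|\le\eta\varepsilon^2\|v\|/2$. Define positive numbers $l_i$ by $l_{N+1}=l_1=1$ and $l_i=g_il_{i+1}$.

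**Step 4: the constraint set.** Let $Z=\sum_i[-l_i,l_i]u_i\subset Y$. By Lemmas 6(i) and 3, there is a sunny nonexpansive retraction $\Pi_Z$ of $Y$ onto this polygon. Acting pointwise, it is a sunny nonexpansive retraction $\Pi_C$ of $X$ onto
$$C=\{v\in X:v(t)\in Z\text{ a.e.}\}.$$

Let $n_i$ span $\ker\pi_i$, and write $v=\pi_i(v)u_i+\zeta_i(v)n_i$ for $v\in Y$. The vectors $u_i$ are pairwise nonparallel, so $\zeta_i(u_k)\ne0$ for $k\ne i$. Hence $\zeta_i$ attains its maximum over $Z$ on the edge
$$Z_i=o_i+[-l_i,l_i]u_i,\qquad o_i=\sum_{k\ne i}l_k\operatorname{sign}(\zeta_i(u_k))u_k.$$
Write $[s]_l$ for the truncation of $s$ to $[-l,l]$. We claim that, for each bounded $Y_0\subset Y$ and all sufficiently large $\Theta$,
$$\Pi_Z(o_i+\Theta n_i+v)=o_i+[\pi_i(v)]_{l_i}u_i,\qquad v\in Y_0.\tag{23}$$

Let $w=o_i+\Theta n_i+v$ and $y=\Pi_Zw$, and suppose that $y\notin Z_i$. Write $y=\sum\lambda_ku_k$ with $|\lambda_k|\le l_k$. Replacing $\lambda_k$ by $l_k\operatorname{sign}\zeta_i(u_k)$ for $k\ne i$ gives a point $y'\in Z_i$ with
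$$y'-y=z(au_i+n_i),\qquad z>0,\qquad|a|\le\max_{k\ne i}|\pi_i(u_k)/\zeta_i(u_k)|.$$
The function $s\mapsto\|au_i+sn_i\|^2$ is strictly convex and has derivative zero at $0$. Thus $\langle n_i,J(au_i+n_i)\rangle>0$, with a uniform positive lower bound on this compact range of $a$. Since $o_i+v-y$ is bounded independently of $\Theta$, we get $\langle w-y,J(y'-y)\rangle>0$ for large $\Theta$, uniformly in $v\in Y_0$. This contradicts Lemma 1.

So $y=o_i+su_i$ with $|s|\le l_i$. Testing Lemma 1 on $Z_i$ gives $(s'-s)(\pi_i(v)-s)\le0$ for all $|s'|\le l_i$. This proves (23).

**Step 5: the mappings.** The set $\mathcal K$ is not compact, since it contains the Rademacher functions. By Lemma 6(ii) it has a Lipschitz self-mapping $U$ without fixed points. Put
$$\iota(a)=o_1+au_1,\qquad\chi(v)=[\pi_2(v-o_2)/l_2]_1,\qquad D_h(a)=h(a)(Ua-a).$$
The mappings $D_h$, $h\in\mathcal H$, have a common Lipschitz constant and satisfy $|D_h(a)|\le2$ a.e. Define $B_i$ on $C$ by
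$$v-\mu_iB_iv=o_i+\Theta n_i+(I-\mu_iL_i)(v-o_{i+1}).\tag{24}$$
For $i=1$, add $\delta D_h(\chi(v))u_1$ to the right side and call the resulting mapping $B_1^h$.

Choose $\delta\in(0,1]$ so small that this extra term, divided by $\mu_1$, has Lipschitz constant at most $\eta\varepsilon^2/2$ for all $h$. Then (i) follows from (22), and (ii) is immediate.

Apart from $o_i+\Theta n_i$, the terms on the right of (24), including the extra one, take their pointwise values in a bounded set independent of $v$, $h$ and $\Theta$. Fix $\Theta$ so that (23) applies to this set for all $i$. Then $G(C)\subset\iota(\mathcal K)$.

For $a\in\mathcal K$ and $i\ge2$, the mapping $\Pi_C(I-\mu_iB_i)$ sends $o_{i+1}+l_{i+1}au_{i+1}$ to $o_i+l_iau_i$. For $i=1$ the image of $o_2+l_2au_2$ is $\iota(a+\delta D_h(a))$; here $a+\delta D_h(a)\in\mathcal K$ by convexity. Therefore
$$G\iota(a)=\iota\big(a+\delta h(a)(Ua-a)\big),$$
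and $\Omega=\iota(h^{-1}(0))$.

Finally, put $Ax=\{w-x:\Pi_Cw=x\}$ for $x\in C$. By Lemma 1, $A$ is accretive and each $Ax$ is a cone containing $0$. Thus $J_r=\Pi_C$ for all $r>0$, and $D(A)=A^{-1}(0)=C$. This proves (iii). For the last assertion take $h=\min\{1,\operatorname{dist}(\cdot,\mathcal K_0)\}$, where $\mathcal K_0\subset\mathcal K$ is closed. ∎

By a **method** we mean a rule that, at step $n$, evaluates $B_1$ at one point of $C$ and outputs a point $x_n\in X$. Both points are measurable functions of a random seed and of the values of $B_1$ already obtained. The rule may use complete knowledge of all other data. Any scheme with finitely many evaluations per iteration, such as (17), takes this form after repeating outputs. The next proof uses the resisting oracle idea of Nemirovski and Yudin [17].

**Theorem 14.** *Suppose that the parameters are supercritical. For every method there is $h\in\mathcal H$ such that the problem of Theorem 13 has exactly one solution, and $x_n$ converges weakly to it with probability less than $2/3$.*

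*Proof.* Let $e_1,e_2,\dots$ be the Rademacher functions. They satisfy $\|e_i-e_k\|\ge1$ for $i\ne k$. Consider words $s=(s_1,\dots,s_k)$ of positive integers, with $k\ge1$ and $s_i\ge2$ for $i\ge2$. Put
$$a_s=4\sum_{i=1}^k8^{-i}e_{s_i}\in\mathcal K,\qquad h_s(a)=2^{-k}\min\{8^{-k},(2\cdot8^{-k}-\|a-a_s\|)_+\}.$$
The function $h_s$ vanishes outside the open ball $O_s$ with center $a_s$ and radius $2\cdot8^{-k}$. The balls of the children of $s$ are pairwise disjoint and lie in $O_s$. It follows that the balls of all words of a given length are pairwise disjoint.

For a tree $T$ of words define
$$h_T=\frac1{15}-\sum_{s\in T}h_s.$$
The words of length $k$ contribute a $2^{-k}$-Lipschitz function with values in $[0,16^{-k}]$. Hence $h_T\in\mathcal H$.

Moreover, $h_T(a)=0$ if and only if, for every $k$, some $s\in T$ of length $k$ satisfies $\|a-a_s\|\le8^{-k}$. These words must form an infinite branch, along which $a_s\to a$. Conversely, the limit along an infinite branch is within $\frac47\,8^{-k}$ of its $k$th center. So the zeros of $h_T$ are exactly the limits along infinite branches.

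The continuous affine functional $\phi(v)=\int_0^1P(v-o_1)\,e_1\,dt$ takes the value $1/2$ at the solution belonging to a branch that begins with $1$. It takes the value $0$ at the solution belonging to any other branch.

Suppose that a method succeeds with probability at least $2/3$ whenever $T$ has exactly one infinite branch. We construct nonrandom finite trees $T_1=\{(1)\}\subset T_2\subset\cdots$ and a simulated run whose $n$th query is answered using $h_{T_n}$. Let $b_n$ be the image of that query under $\chi$.

After step $n$ we add a new child $s$ of a prescribed parent, which may be the empty word. We choose it so that
$$\mathbb P(b_i\in O_s\text{ for some }i\le n)\le2^{-n}/10.$$
This is possible because infinitely many children are available and their balls are disjoint. Put $T=\bigcup T_n$. With probability at least $9/10$, we have $h_T(b_n)=h_{T_n}(b_n)$ for all $n$. On this event, Theorem 13(ii) shows that the simulated run is the true run for $h_T$.

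Parents are prescribed in alternating phases, each lasting at least one step. Probabilities below refer to the simulated run.

- In an odd phase, keep prolonging the chain that begins with $(1)$. Stop at the first step $n$ of the phase with $\mathbb P(\phi(x_n)>1/4)>1/2$.
- In an even phase, start a chain at a new word of length one and keep prolonging it. Stop at the first step $n$ of the phase with $\mathbb P(\phi(x_n)<1/4)>1/2$.

If some phase never ended, its chain would be the only infinite branch of $T$. Then $\phi(x_n)$ would tend to $1/2$ (odd phase) or to $0$ (even phase) with probability at least $2/3-1/10>1/2$. By Fatou's lemma the phase would end after all.

There are thus infinitely many phases, and the chain beginning with $(1)$ is the only infinite branch of $T$. The same reasoning now gives $\mathbb P(\phi(x_n)>1/4)>1/2$ for all large $n$. This contradicts the stopping rule of the even phases. ∎

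**Corollary 15.** *Fix $1<p<\infty$, $N\ge2$ and positive $\alpha_i,\mu_i$. Consider all problems in $L^p[0,1]$ in which $A$ is $m$-accretive, $C=\overline{D(A)}$ is a convex sunny nonexpansive retract, $B_i$ is $\alpha_i$-inverse strongly accretive of order $2$, and $\Delta\ne\emptyset$. The following are equivalent.*

(i) *$p\ge2$ and $\big(1-\frac{(p-1)\mu_i}{2\alpha_i}\big)_{i=1}^N$ is admissible for the exponent $2$.*

(ii) *Some deterministic method converges strongly to a point of $\Delta$ on every such problem.*

(iii) *Some method converges weakly to a point of $\Delta$, with probability at least $2/3$, on every such problem.*

*For $N=2$, condition (i) says that $p\ge2$ and $\mu_1/\alpha_1+\mu_2/\alpha_2\le4/(p-1)$.*

*Proof.* Theorem 11, case (b), with $q=2$ and $c_2=p-1$, shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem 14 shows that (iii) implies (i). ∎

**Remark 16.** These results compare with earlier work as follows.

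(i) Theorem CW is the special case $N=q=2$, $\omega=1$ of Theorem 11(a). Theorem 10 likewise extends the convergence assertion of [5, Theorem 16]. For two inequalities, the square $\theta_1,\theta_2<1$ is replaced by the triangle $\theta_1+\theta_2\le2$.

(ii) The variation conditions and the requirement that $a_n$ stay away from $0$ and $1$ are removed, and $F$ need only be Lipschitz. This part uses known techniques [6, 16]. The main new ingredients are the cyclic estimate (12) and the construction in Theorem 13.

(iii) In $L^p[0,1]$, $1<p<2$, Theorem CW fails for mappings of order $2$ however small the $\mu_i$ are, and no other method repairs it. Thus $2$-uniform smoothness cannot simply be weakened to uniform smoothness. Theorem 11 does apply in these spaces to mappings of order $p$.

(iv) Exactness is a worst-case statement over the sets $C$ and the mappings $B_i$. It is proved for order $2$ in $L^p[0,1]$, which includes the separable infinite-dimensional Hilbert space. We do not claim it for orders $q<2$ or for every individual Banach space.
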